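# FROM REQUISITE TABLES TO SUFFICIENT MARGINALS: A COMPLETE CRITERION FOR TREE-LIKE OVERLAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a list of overlapping marginals, observational or experimental, determines a conditional query in a Bayesian network with positive tables over finite domains of unspecified size. Each marginal supplies certain sets of tables, called tiles. Our criterion requires that the requisite tables can be assembled by laying down and picking up tiles. It is sound for every dag, and it yields a linear system for the answer. It is complete whenever the tiles overlap in a tree-like fashion, as they do in every polytree, but it can be incomplete otherwise. For polytrees the problem is PSPACE-complete, even if the query and each marginal involve only six variables.

## 1. INTRODUCTION

Let $D=(V,E)$ be a directed acyclic graph (dag), and let $\pi(v)$ denote the parents of node $v$. A *model* of $D$ gives each variable $X_v$ a finite domain and a strictly positive table $\theta_v=P(x_v\mid x_{\pi(v)})$. Its distribution is

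$$P(x_V)=\prod_{v\in V}\theta_v . \qquad (1)$$

Geiger, Verma and Pearl [1989], following Shachter [1988], asked what information must be collected to answer a query $P(x_J\mid x_L)$. They showed that $d$-separation finds exactly the requisite tables, in linear time. This settles the matter if information arrives one table at a time. Often, however, it arrives as studies, each reporting the distribution of a few variables, and the studies may determine the query without determining its tables.

Consider the chain $1\to2\to3\to4$, and let $M_{ij}$ be the matrix $P(x_j\mid x_i)$, with rows indexed by $x_i$. Studies of the pairs $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$ need not determine $M_{12}$ or $M_{34}$. Nevertheless $M_{14}=M_{13}M_{23}^{+}M_{24}$ in every model, where $+$ denotes the pseudoinverse. Identities of this kind were used by Lee and Bareinboim [2021].

The general problem is known as identification under partial observability [Lee and Bareinboim 2020; Tikka et al. 2021]. Sound procedures exist, but the do-calculus is incomplete for it [Kivva et al. 2026]. To our knowledge no complete criterion has been published, even for trees.

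This paper gives a complete criterion for all instances whose overlaps are tree-like, in a sense that can be tested in polynomial time (Theorem 6). The class contains every instance on a polytree (a dag without undirected cycles). On arbitrary dags it contains the instances in which all studies measure or control the same set of variables, which is the setting of the classical completeness theorems. The proof rests on a reduction, valid for every dag, that removes probability from the problem (Theorem 3). We also prove that the problem is PSPACE-complete for polytrees (Theorem 7). Throughout, queries may be conditional but studies are not, and domain sizes are not fixed in advance.

## 2. REQUISITE BLOCKS AND THEIR TILES

Given real functions $g_v(x_v,x_{\pi(v)})$ and sets $H\subseteq B\subseteq V$, define the *term*

$$[B,H]_g=\sum_{x_H}\prod_{v\in B}g_v .$$

Its *free variables* are those of $(B\cup\pi(B))-H$, where $\pi(B)$ is the set of all parents of nodes of $B$. We omit the subscript when the functions are the tables of a model.

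**Definition:** A *study* is a pair $(A,Z)$ of disjoint sets of nodes. It measures $A$, controls $Z$, and reports
$$P(x_A\mid do(x_Z))=[V-Z,\;V-(A\cup Z)]$$
for all $x_A,x_Z$. It is *observational* if $Z=\varnothing$. A *query* is a function $P(x_J\mid x_L,do(x_K))$, where $J,K,L$ are disjoint and $J\ne\varnothing$. A list of studies *determines* a query if any two models on the same domains that agree on the studies also agree on the query.

Hidden variables are simply nodes that no study measures or controls.

If $v\in H$ has no child in $B$, then deleting $v$ from both sets leaves $[B,H]$ unchanged; such a node is *barren*. A link $u\to v$ is *summed* in $[B,H]$ if $u\in H$ and $v\in B$. The connected components of $B$ under the summed links, ignoring direction, are the *blocks* of the term.

**Lemma 1 [Tian and Pearl 2002]:** $[B,H]$ is the product of the terms $[C,H\cap C]$ over its blocks $C$, and each factor can be computed from $[B,H]$.

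**Proof:** A summed variable occurs in the tables of only one block, which gives the product. Let $B_k$ consist of the first $k$ nodes of $B$ in a topological order. Summing out the later nodes, last first, yields $t_k=[B_k,H\cap B_k]$. This term likewise factors over the sets $C\cap B_k$, and only the factor that receives the $k$-th node differs between $t_{k-1}$ and $t_k$. Hence the product of $t_k/t_{k-1}$ over the nodes of $C$ telescopes to $[C,H\cap C]$. □

Take the term for $P(x_J,x_L\mid do(x_K))$, delete barren nodes as long as possible, and divide the rest into blocks. A block $B$, with summed set $H$, is *requisite* if $[B,H]$ has a free variable in $J$. The other blocks cancel upon conditioning, so

$$P(x_J\mid x_L,do(x_K))=\frac{\prod[B,H]}{\sum_{x_J}\prod[B,H]}, \qquad (2)$$

where the products range over the requisite blocks. For $K=\varnothing$, these blocks partition the requisite tables of Geiger, Verma and Pearl. We use two properties of a requisite block: $B$ is connected by its summed links, and every node of $H$ has a child in $B$.

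The following algorithm finds the parts of a block that one study reveals.

### Algorithm 1

**Input:** A dag $D$, a requisite block $(B,H)$ and a study $(A,Z)$. Write $O=A\cup Z$.

**Output:** A list of pairs $(T,H_T)$, called *tiles*.

(i) Divide $B$ into *pieces*, its connected components under the links with tail in $H-O$ and head in $B$. For a piece $T$, put $H_T=(T\cap H)-O$. The links from $H_T$ into $B$ are the *inner links* of $T$.

(ii) Call $T$ *exposed* if $T\cap Z=\varnothing$ and all free variables of $[T,H_T]$ are in $O$.

(iii) For each exposed piece $T$, set $F:=V-Z$ and alternate the following steps until $F$ is stable.

- Keep only $T$ and the nodes with a directed path to $T$ inside $F$.
- Keep only the block of $[F,F-A]$ that contains $T$.

(iv) Return the pairs $(T,H_T)$ for which the final $F$ equals $T$.

The inner links of a piece lie within it and connect it. For an exposed piece $H_T=T-A$, so $T$ does lie in a single block in Step (iii). The algorithm runs in polynomial time.

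**Lemma 2:** The term $[T,H_T]$ of each tile can be computed from the study. If an exposed piece $T$ is not a tile, then its final set $F\supsetneq T$ is connected by links with tails outside $O$, and every node of $F-T$ has a child in $F$.

**Proof:** Initially $[F,F-A]$ is the report of the study. It remains computable after the first kind of step, by summing out the discarded nodes, and after the second kind, by Lemma 1. The two properties of the final $F$ express its stability under the two steps, since $F\cap Z=\varnothing$. □

In the chain of Section 1, the query $P(x_4\mid x_1)$ has one requisite block, with $B=\{2,3,4\}$ and $H=\{2,3\}$. The three studies supply the tiles $\{2,3\}$, $\{3\}$ and $\{3,4\}$. No selection of these partitions $B$. We can, however, lay down the first, pick up the second, and lay down the third.

## 3. SOUNDNESS AND COMPLETENESS OF REACHABILITY

From now on, the tiles of a requisite block are those supplied by all the studies together.

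**Definition:** A *position* is a subset $s\subseteq B$. A *move* either adds to $s$ a tile disjoint from $s$, or removes a tile contained in $s$. The block is *reachable* if some sequence of moves leads from $\varnothing$ to $B$.

**Definition:** The block is *tree-like* if its summed links contain a spanning tree $\Theta$ of $B$ such that every tile is connected by those of its inner links that lie in $\Theta$.

In a polytree the summed links of a block already form a tree, so every block is tree-like, whatever the studies.

**Definition:** The tiles *force* the block if, for all finite domains and all families $g^0,g^1$ of real functions, the equalities $[T,H_T]_{g^0}=[T,H_T]_{g^1}$ for all tiles imply $[B,H]_{g^0}=[B,H]_{g^1}$.

These functions need be neither positive nor normalized. A study reports much more than its tiles, but the next theorem shows that the excess never helps to determine the query.

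**Theorem 3:** In any dag, the studies determine the query iff every requisite block is forced by its tiles.

**Proof:** The "if" part follows from Lemma 2 and Eq. (2). For the converse, let $g^0,g^1$ show that a requisite block $(B,H)$ is not forced. We construct two models that agree on the studies and disagree on the query.

A *layer* is a model $\theta$ of $D$ together with real functions $\phi_v(x_v,x_{\pi(v)})$ for $v\in B$. A superscript $U\subseteq B$ on a term means that $\theta_v$ is replaced by $\theta_v\phi_v$ for all $v\in U$. For the block, and for a study $(A,Z)$ with $O=A\cup Z$, write

$$Q^U=[B,H]^U\quad(U\subseteq B),\qquad R^U=[V-Z,V-O]^U\quad(U\subseteq B-Z).$$

In a *product* of layers, each variable has one coordinate per layer, the tables multiply, and so do the functions $\phi_v$. Consequently $Q^U$ and $R^U$ multiply too. A quantity is *stored* at $u$ if it is a coordinate of $X_u$; a variable that stores nothing has a single value. We use three kinds of layers.

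*The main layer.* This layer has two versions, $b=0,1$. Its domains are those of $g^0$ and $g^1$, its tables are uniform, and $\phi_v=g^b_v$. If $U$ is a union of tiles of a given study, then $R^U$ for that study is a constant times the product of their terms $[T,H_T]_{g^b}$. It is therefore the same in both versions. Also, $Q^B$ is a positive constant times $[B,H]_{g^b}$.

*The sign layer.* All tables are uniform. Each link with head in $B$ has a sign $\pm1$, stored at its tail. Each node of $B-H$ also stores a private sign. Let $\phi_v$ be the product of the signs of the links at $v$ and the private sign of $v$, if it has one. Every $\phi_v$ contains a sign stored at $v$, because nodes of $H$ have children in $B$. Thus

$$\sum_{x_v}\theta_v\phi_v=0. \qquad (3)$$

The signs that survive in $\prod_{v\in U}\phi_v$ are the private signs in $U$ and the signs of links with exactly one end in $U$.

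Suppose $R^U$ is not identically zero. Then all surviving signs are stored in $O$. No link with tail in $H-O$ joins $U$ to $B-U$, so $U$ is a union of pieces. Moreover each piece $T\subseteq U$ is exposed. Indeed $T$ avoids $Z$, and a free variable $u$ of $[T,H_T]$ falls into one of three cases.

- If $u\notin U$, the sign of a link from $u$ into $T$ survives, so $u\in O$.
- If $u\in U-H$, its private sign survives, so $u\in O$.
- If $u\in U\cap H$, then $u\in O$, since otherwise $u$ would belong to $H_T$.

Similarly, since the summed links connect $B$, we have $Q^U=0$ unless $U$ is $\varnothing$ or $B$. Finally, $Q^B$ is a positive constant times a product $\sigma$ of distinct signs, and every free variable of $[B,H]$ stores at least one of these.

*The masking layers.* There is one for each study and each of its exposed pieces $T$ that is not a tile of that study. Let $F$ be as in Lemma 2. Each link with both ends in $F$ has a sign, stored at its tail. For $v\in F$, let $\chi_v$ be the product of these signs over the links at $v$. Put $\chi_S=\prod_{v\in S}\chi_v$ and $c=2^{-|F-T|}$.

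For $v\in F-T$, let $\theta_v$ be the uniform table multiplied by $1+\chi_v/2$. This is a table because $v$ has a child in $F$. All other tables are uniform, and $\phi_v=1$ for $v\in B-T$.

If $T=\{v\}$, put $\phi_v=\chi_v-c$. Otherwise each node of $H_T$ stores an additional bit. Every $v\in T$ then sees at least one such bit, its own or a parent's. Put $\phi_v=0$ if the bits it sees disagree, and $\phi_v=\chi_v$ if they are all 1. If they are all 0, put $\phi_v=1$, except at one chosen node of $T$, where $\phi_v=-c$. The inner links connect $T$, so summing $\prod_{v\in T}\phi_v$ over the bits again gives $\chi_T-c$.

For the study in question and any $U\supseteq T$, the quantity $R^U$ is therefore proportional to the average of

$$\sum_{G\subseteq F-T}2^{-|G|}\,(\chi_{G\cup T}-c\,\chi_G) \qquad (4)$$

over the signs stored outside $O$. We have $\chi_\varnothing=\chi_F=1$. Every other $\chi_S$ averages to zero, since by Lemma 2 some link of $F$ with tail outside $O$ has exactly one end in $S$. The average of (4) is thus $2^{-|F-T|}-c=0$. Hence $R^U=0$ whenever $U\supseteq T$.

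On the other hand, $Q^B$ is a positive multiple of the average of (4) over the signs stored in $H$, with $G$ restricted to subsets of $B$. Take a link between $T$ and $F-T$ whose tail is outside $O$. As $T$ is exposed, its tail lies in $H_T$. Its head is outside $T$, and therefore outside $B$. The sign of this link makes every $\chi_{G\cup T}$ average to zero. What remains is $-c$ times the average of $\prod_{v\in(F-T)\cap B}(1+\chi_v/2)$. So $Q^B$ is everywhere negative in this layer.

*The two models.* Form the product of all layers, using version $b$ of the main layer. Denote its tables by $\theta_v$ and its functions by $\phi^b_v$. Model $b$ has the tables $\theta_v(1+\varepsilon\phi_v^b)$ for $v\in B$, and $\theta_v$ elsewhere. They are normalized by (3), and positive for small $\varepsilon>0$.

In model $b$ a study reports $\sum_{U\subseteq B-Z}\varepsilon^{|U|}R^U$. The sign and masking layers annihilate every summand in which $U$ is not a union of tiles of that study. The remaining summands do not depend on $b$. Thus the two models agree on all studies.

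The term of the block in model $b$ is

$$Q^\varnothing+\varepsilon^{|B|}Q^B=Q^\varnothing\,\bigl(1+\sigma\,h\,[B,H]_{g^b}\bigr),$$

where $Q^\varnothing$ and $h$ vanish nowhere and depend neither on $b$ nor on the coordinates of the sign layer. The other blocks have equal terms in the two models. So the ratio of the two versions of $P(x_J,x_L\mid do(x_K))$ is the ratio of the two parentheses.

Choose values at which $[B,H]_{g^0}\neq[B,H]_{g^1}$. There the ratio differs from 1. Since the block is requisite, a node of $J$ stores a factor of $\sigma$, and reversing that sign moves the ratio to the other side of 1. If the models agreed on the query, the ratio could not depend on $x_J$. □

We now compare forcing with reachability. For a position $s$, let $s^\circ$ be the set of nodes of $s\cap H$ all of whose children in $B$ lie in $s$. Given a sequence of moves from $\varnothing$ to $B$, introduce for each position visited an unknown array $G_s$, indexed by the values of the free variables of $[s,s^\circ]$. Require $G_\varnothing=1$. For each move between $s$ and $s\cup T$, in either direction, require

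$$G_{s\cup T}=\sum_{x_N}G_s\,[T,H_T]_g,\qquad N=(s\cup T)^\circ-(s^\circ\cup H_T). \qquad (5)$$

This is a linear system whose coefficients come from the terms of tiles.

**Lemma 4:** For any real functions $g$, system (5) has a solution, and every solution has $G_B=[B,H]_g$. In particular, a reachable block is forced.

**Proof:** Among the functions indexed by $B$, the variables of $s^\circ$ occur only in those of $s$, and the variables of $H_T$ only in those of $T$. Hence $G_s=[s,s^\circ]_g$ is a solution. For an arbitrary solution put

$$E_s=\sum_{x_{H-s^\circ}}G_s\prod_{v\in B-s}g_v .$$

Consider a move between $s$ and $s\cup T$. The array $G_s$ does not involve $x_{H_T}$, so summing first over $x_{H_T}$ replaces the functions of $T$ by $[T,H_T]_g$. The variables of $N$ do not occur in the functions of $B-(s\cup T)$, so summing next over $x_N$ produces $G_{s\cup T}$, by (5). Thus $E_s=E_{s\cup T}$, and

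$$[B,H]_g=E_\varnothing=E_B=G_B.$$

Two families with equal tile terms give the same system, and therefore the same block term. □

**Lemma 5:** A tree-like block that is not reachable is not forced.

**Proof:** Put $f(s)=0$ if the position $s$ can be reached from $\varnothing$, and $f(s)=1$ otherwise. Moves are reversible, so no move changes $f$. Also $f(\varnothing)=0$ and $f(B)=1$.

Let $\Theta$ be the spanning tree. A *representation* of $f$ consists of a finite index set $I_e$ for each link $e$ of $\Theta$, and two real arrays $\tau_v^0,\tau_v^1$ for each $v\in B$, having one index for each link of $\Theta$ at $v$. It must satisfy, for every position $s$,

$$f(s)=\sum_{\text{all indices}}\ \prod_{v\in s}\tau_v^1\prod_{v\in B-s}\tau_v^0 .$$

Representations exist. This is trivial if $|B|=1$. Otherwise let each $I_e$ be the set of positions. Let $\tau_v^1$ be 1 when all its indices equal one position containing $v$, and 0 elsewhere. Define $\tau_v^0$ likewise, using positions not containing $v$. At one node, multiply these entries by the value of $f$ at that position.

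Choose a representation that minimizes $\sum_e|I_e|$. Deleting a link $e$ splits $\Theta$ into two branches. Choose a superscript at each node of one branch, multiply the arrays, and sum over the links within the branch. The result is a vector in $\mathbb R^{I_e}$. We claim that these vectors span $\mathbb R^{I_e}$.

Their span is nonzero because $f\neq0$. Let the columns of a matrix $W$ be an orthonormal basis of it. Then $a\cdot a'=(W^{\top}a)\cdot(W^{\top}a')$ for every $a$ in the span and every $a'$. Applying $W^\top$ to the index $e$ of the arrays at both ends of $e$ therefore gives another representation of $f$. By minimality $W$ is square, which proves the claim.

Now store the index of each link of $\Theta$ at its tail, store nothing else, and put $g_v^b=\tau_v^b$. Then $[B,H]_{g^0}=0$ and $[B,H]_{g^1}=1$.

Let $T$ be a tile. Its inner links in $\Theta$ connect it, so they are exactly the links of $\Theta$ with both ends in $T$. Thus

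$$\Delta=[T,H_T]_{g^1}-[T,H_T]_{g^0}$$

is an array indexed by the links of $\Theta$ with exactly one end in $T$. Beyond each such link lies a branch, and these branches partition $B-T$.

Choosing superscripts on all these branches amounts to choosing a position $s\subseteq B-T$. The inner product of $\Delta$ with the tensor product of the resulting branch vectors is $f(s\cup T)-f(s)=0$. The choices on different branches are independent, so by the claim these tensor products span the whole space. Hence $\Delta=0$ for every tile, and the block is not forced. □

**Theorem 6:** In any dag, if every requisite block is reachable, then the studies determine the query. If some requisite block is tree-like and not reachable, they do not. In particular, in a polytree the studies determine the query iff every requisite block is reachable.

**Proof:** Combine Theorem 3 with Lemmas 4 and 5. □

## 4. THE ALGORITHM AND ITS COMPLEXITY

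### Algorithm 2

**Input:** A dag, a list of studies and a query.

**Output:** "Determined," "not determined," or "unknown."

(i) Find the requisite blocks, and find their tiles by Algorithm 1.

(ii) Test each block for reachability. If all are reachable, return "determined." The answer to the query is then given by (5) and (2).

(iii) If some unreachable block is tree-like, return "not determined." Otherwise return "unknown."

By Theorem 6 the answers are correct, and "unknown" cannot occur when all requisite blocks are tree-like.

Step (iii) takes polynomial time. Weight each summed link by the number of tiles of which it is an inner link. A spanning tree contains at most $|T|-1$ inner links of $T$, with equality iff they connect $T$. So the block is tree-like iff a maximum spanning tree has weight $\sum_T(|T|-1)$.

Step (ii) needs only polynomial space, since the moves can be guessed one at a time [Savitch 1970]. The next theorem shows that its difficulty belongs to the problem itself.

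**Theorem 7:** Deciding whether the studies determine the query is PSPACE-complete for instances whose requisite blocks are tree-like. It remains so for directed trees, with observational studies of six variables each and a query that asks for the marginal of six variables.

**Proof:** Only hardness remains. We reduce from acceptance by a deterministic machine with two stacks, of the following form. Each control state fixes the heights of both stacks. Each instruction pushes or pops one specified symbol, and hence changes the control state. The machine starts in state $q_0$ and accepts in a different state $q_1$, both with empty stacks, and no instruction leaves $q_1$.

A polynomial-space Turing machine with a given input is converted to this form in polynomial time, by keeping the two halves of the tape on the stacks and their heights in the control. By determinism, one step does not affect whether a configuration leads to acceptance. We may therefore allow instructions to run backwards as well [Lewis and Papadimitriou 1982], and regard each pop as a reversed push.

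*The network.* It has a root from which six directed chains, or *legs*, of $n$ nodes each descend. The query is the marginal of the six leaves, and its only block is the whole tree. A vector $d\in\{1,\dots,n\}^6$ describes the study that measures the $d_i$-th node of each leg $i$. This study has one tile, consisting of the root and the first $d_i$ nodes of each leg. Its other pieces contain unmeasured leaves and are not exposed.

Every tile contains the root and its children, so we need only consider positions that contain all or none of these. Describe such a position by sets $W_1,\dots,W_6$. Here $k\in W_i$ if exactly one of the $k$-th and $(k+1)$-st nodes of leg $i$ is in the position, and the nonexistent $(n+1)$-st node counts as absent. Then:

- The move $d$ is possible iff no $W_i$ has an element smaller than $d_i$. It inserts $d_i$ into $W_i$ if absent, and deletes it if present.
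- The position $\varnothing$ has all $W_i$ empty, and $B$ has all $W_i=\{n\}$.
- Complementing a position inserts or deletes $n$ in every $W_i$, and carries moves to moves.

*The studies.* Take $n$ large enough for the following choices; polynomial size suffices. Number the control states within $\{1,\dots,n-1\}$. Give the instructions distinct *keys* $\kappa$ in the same range, and reserve one further key $\kappa_0$. Write $\langle k\rangle$ for the pair $(k,n-k)$. For heights $t$ and symbols $\gamma$, choose distinct numbers with

$$n-1>\alpha_1>\beta_{1,\gamma}>\alpha_2>\beta_{2,\gamma}>\dots>1 .$$

The *code* of a configuration in state $q$ has $W_1=W_2=\varnothing$, $W_3=\{n,q\}$ and $W_4=\{n,n-q\}$. The set $W_5$ contains $n$, $n-1$, and the two numbers $\alpha_t,\beta_{t,\gamma}$ for each symbol $\gamma$ at height $t$ of the first stack. The set $W_6$ encodes the second stack in the same way.

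An instruction with key $\kappa$ that goes from $q$ to $q'$ and pushes $\gamma$ at height $t$ of the first stack contributes the two studies

$$(\langle\kappa\rangle,\langle q\rangle,\alpha_t,1),\qquad(\langle\kappa\rangle,\langle q'\rangle,\beta_{t,\gamma},1).$$

For the second stack, exchange the last two coordinates. We add the starting pair

$$(\langle\kappa_0\rangle,n,n,n,n),\qquad(\langle\kappa_0\rangle,\langle q_0\rangle,n-1,n-1),$$

and one last study $d^*=(n,n,\langle q_1\rangle,n-1,n-1)$.

*Moves other than $d^*$.* Start from $\varnothing$ or from a code. After a move with key $\kappa$ we have $W_1=\{\kappa\}$ and $W_2=\{n-\kappa\}$, so the next move must have the same key. It either undoes the first move or is its partner.

Suppose the two moves of an instruction are played, in either order. On leg 3 or leg 4 the second number exceeds the first, so the first move must have deleted its number there. Thus we started from a code whose state is the one named by the first move, and the pair replaces that state by the other.

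If the state was $q$, the stack had height $t-1$, and $\alpha_t,\beta_{t,\gamma}$ are inserted. If it was $q'$, the stack had height $t$. The move with $\alpha_t$ can then follow the move with $\beta_{t,\gamma}$ iff the top symbol was $\gamma$, in which case both numbers are deleted. The other stack is unchanged. So the pair executes exactly the instruction or its reverse.

The first vector of the starting pair requires $W_3,\dots,W_6\subseteq\{n\}$. That pair therefore leads only from $\varnothing$ to the initial code, or back.

*The move $d^*$.* Among $\varnothing$, the codes and the intermediate positions just described, $d^*$ is possible only at $\varnothing$ and at the accepting code $s^*$. It leads from $s^*$ to $B$, and from $\varnothing$ to the complement of $s^*$. Hence the block is reachable if the machine accepts.

Suppose it does not accept. Let $\Gamma$ and $\Gamma^*$ be the sets of positions that can be reached without $d^*$ from $\varnothing$ and from $s^*$, respectively. They are disjoint. By the preceding paragraph, $\Gamma$ together with the complements of the members of $\Gamma^*$ is closed under all moves. This set omits $B$, because no member of $\Gamma$ has $n\in W_1$, and $\varnothing\notin\Gamma^*$. So the block is not reachable, and Theorem 6 completes the proof. □

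Consequently, unless NP = PSPACE, no sound and complete calculus for this problem has derivations of polynomial size that can be checked in polynomial time, even for trees. For a single chain, by contrast, a breadth first search suffices.

**Corollary 8:** In the chain $1\to\dots\to n$, observational studies determine $P(x_j\mid x_i)$, $i<j$, iff $i$ and $j$ are connected in the graph on $\{i,\dots,j\}$ that joins two nodes when some study measures both.

**Proof:** The requisite block is the interval $(i,j]$. Its tiles are the intervals $(k,l]$ between consecutive nodes that a study measures in $\{i,\dots,j\}$. These consecutive pairs generate the same connected components as the stated graph. A walk along them from $i$ to $j$ gives a sequence of moves through positions $(i,k]$.

Conversely, call $k$ an end of a position if exactly one of $k,k+1$ belongs to it. A move changes the status of two nodes in the same component, so every component always contains an even number of ends. The ends of $(i,j]$ are $i$ and $j$. □

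We close with an example showing that the tree-like hypothesis cannot be dropped from Theorem 6. Let $w_1,\dots,w_4$ be roots, and let $y_i$ have parents $w_i,w_{i+1}$, with indices modulo 4. The query is the marginal of $y_1,\dots,y_4$. The four observational studies measure

$$\{y_1,y_2,w_1,w_3\},\quad\{y_2,y_3,w_2,w_4\},\quad\{y_1,y_2,y_3,w_1,w_4\},\quad\{y_3,y_4,y_1,w_3,w_2\}.$$

Record only the indices of the $y$'s in each set. The tiles containing some $y$ are then $12$, $23$, $123$ and $134$. Moves from $\varnothing$ lead only to these, to $1$ and to $3$, so the block is not reachable.

Now fix values of the $y$'s, and let $M_i$ be the matrix $P(w_i)P(y_i\mid w_i,w_{i+1})$. The studies give $M_1M_2$, $M_2M_3$, $M_3M_4M_1$ and $N=M_1M_2M_3$. The query is determined, because it equals

$$\operatorname{tr}(NM_4)=\operatorname{tr}(N^+NM_4N)=\operatorname{tr}\bigl(N^{+}(M_1M_2)(M_3M_4M_1)(M_2M_3)\bigr).$$

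Theorem 3 applies to such instances, but we give no general decision procedure for them.

The classical completeness theorems concern studies that all measure or control the same set of variables [Huang and Valtorta 2006; Shpitser and Pearl 2006; Lee et al. 2019; Kivva et al. 2022, 2023]. Such studies all cut a block into the same pieces. Spanning trees of the pieces extend to a spanning tree of the block, so the block is tree-like, and it is reachable iff each piece is a tile of some study. Theorem 6 thus recovers the classical condition for the positive finite models considered here. Lee and Shpitser [2020] extended completeness to ancestral marginals. For arbitrary marginals, Lee and Bareinboim [2020] combine factors from different studies, and Tikka et al. [2021] search through do-calculus derivations. The closest antecedent of picking up a tile is the pseudoinverse of Lee and Bareinboim [2021]. These three methods give sufficient conditions.

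Several of our tools are borrowed. Step (iii) of Algorithm 1 is the identification routine of Tian and Pearl, as analyzed by Huang and Valtorta. The masking layer adapts the parity construction that Shpitser and Pearl used for hedges. The spanning property in Lemma 5 is standard for minimal weighted automata and tree tensor formats [Schützenberger 1961; Grasedyck 2010]. What we add is the reachability criterion, the proof that no further rule is needed in the tree-like case, and the exact complexity of that case.
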